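# A Direct Proof of Consistency for Bayesian Clustering by Local Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suarez and Ghosal (2016) cluster functional data by giving each wavelet coefficient its own Dirichlet process prior. For a fixed number of curves and a known noise variance tending to zero, they show that the posterior is consistent both for the curves and for the partitions formed by tied coefficients. We derive both results from the scalar normal–normal model and dominated convergence, without prior mass estimates, metric entropy or a general consistency theorem. Under their assumptions on smoothness and prior variance decay, we obtain consistency in the Sobolev norm as well as in $L_2$. Consistency of the partitions, in the product topology, requires only that each true partition have positive prior probability.

**Keywords:** Dirichlet process prior, wavelets, posterior consistency, random partitions.

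## 1 Introduction

Curves that differ as a whole may still agree in many of their details. Suarez and Ghosal (2016) turned this observation into a clustering method. They expand each curve in a wavelet basis and allow the curves to be tied in a different pattern at each coefficient. The ties come from independent Dirichlet processes, centered at the sparse wavelet prior of Abramovich, Sapatinas, and Silverman (1998). The method is justified by two linked results: as the noise vanishes, the posterior finds the true curves (their Theorem 1) and the true pattern of ties (their Theorem 2).

Their proof, which draws on Lian (2011), starts in the function space. It shows that Kullback–Leibler neighborhoods have positive prior mass, invokes an entropy bound for Sobolev balls, applies the consistency theorem of Ghosal, Ghosh, and Ramamoorthi (1999), and controls the posterior outside a large ball. Norm consistency then excludes partitions with false ties, and a separate Bayes factor calculation excludes partitions that are too fine. The closest later work we know is Li and Ghosal (2018), on a change point version of the model. They proceed in the same order, using Schwartz's theorem and Lian's prior mass bounds. They also observe that the original Bayes factor calculation overlooks a diverging factor in an exponent, and give an additional argument to control it.

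In this paper, we start from a single coefficient. Its prior is a finite mixture of centered normal distributions, and after a rotation each component gives independent scalar conjugate problems. These show which partitions survive and bound the posterior squared error. The bound is summable over coefficients, so dominated convergence gives norm consistency.

The ingredients are familiar. The notion of a compatible model, and the device of bounding a conditional second moment uniformly over partitions, are taken from Suarez and Ghosal (2016), who use the latter to confine the posterior to a Sobolev ball. The penalty that a marginal likelihood places on dimension is the one behind the criterion of Schwarz (1978). Coordinatewise analysis of product priors in white noise is standard; see Zhao (2000) and Castillo and Nickl (2013). Our contribution is to show that these elementary ingredients suffice for both theorems.

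## 2 The Model

We work in the asymptotic setting of Suarez and Ghosal (2016, Section 6). A fixed number $N$ of functions $\boldsymbol f=(f_1,\dots,f_N)$ on $[0,1]$ are observed in Gaussian white noise. The noise variance is $\sigma_r^2=\sigma^2/r$, where $\sigma>0$ is known and $r\to\infty$, as when $r$ replications are averaged. The functions are expanded in an orthonormal wavelet basis, with scaling coefficients equal to zero.

For $j\ge0$ and $0\le k<2^j$, let $\boldsymbol\beta_{jk}=(\beta^{(1)}_{jk},\dots,\beta^{(N)}_{jk})^t$ collect the $(j,k)$th coefficients of the $N$ functions. The data $D_r$ consist of

$$
\boldsymbol b_{jk}=\boldsymbol\beta_{jk}+\sigma_r\boldsymbol z_{jk},\qquad \boldsymbol z_{jk}\overset{\text{iid}}{\sim}\mathrm N(\boldsymbol 0,\boldsymbol I_N). \tag{1}
$$

Write $|\cdot|$ for the Euclidean norm. For a smoothness index $s\ge0$, the Sobolev space $\mathcal H^s_N$ consists of those $\boldsymbol f$ for which

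$$
\|\boldsymbol f\|^2_{\mathcal H^s_N}=\sum_{j,k}2^{2js}|\boldsymbol\beta_{jk}|^2<\infty .
$$

The case $s=0$ gives the $L_2$-norm $\|\boldsymbol f\|$, and $\|\boldsymbol f\|\le\|\boldsymbol f\|_{\mathcal H^s_N}$. We denote the true functions by $\boldsymbol f_0$, their coefficients by $\boldsymbol\beta_{jk,0}$, and expectation under the true law of the data by $\mathrm E_0$.

## 3 Prior Distributions

Independently over $(j,k)$, the prior is

$$
\beta^{(1)}_{jk},\dots,\beta^{(N)}_{jk}\mid G_{jk}\overset{\text{iid}}{\sim}G_{jk},\qquad G_{jk}\sim\mathrm{DP}(M,G^0_j),\qquad G^0_j=\pi_j\mathrm N(0,v_j)+(1-\pi_j)\delta_0 . \tag{2}
$$

Here $M>0$, $0<\pi_j\le1$, and $v_j=c\,2^{-\gamma_1j}$ with $c>0$, none of which depends on $r$. In the original notation, $v_j=\sigma^2\tau_j^2$ and $\pi_j=\min(1,\nu_22^{-\gamma_2j})$. The form of $\pi_j$ will play no role.

A *partition* $\mathfrak p$ of $\{1,\dots,N\}$ consists of a *zero block* $A_0$, possibly empty, and unordered nonempty *ordinary blocks* $A_1,\dots,A_d$, where $d=d(\mathfrak p)\ge0$. Let $\mathfrak P$ be the finite set of these partitions. The vector $\boldsymbol\beta_{jk}$ determines a partition $\mathcal P_{jk}$: indices with value zero form the zero block, and the other indices are grouped by value.

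The only fact we need about the Dirichlet process is the urn scheme of Blackwell and MacQueen (1973), which is valid for any base measure. It states that the values in (2) can be generated in order, the $i$th being a fresh draw from $G_j^0$ with probability $M/(M+i-1)$, and otherwise a copy of a uniformly chosen earlier value.

Condition on all the discrete choices in this scheme, including whether each fresh draw is zero or normal. The normal draws remain independent $\mathrm N(0,v_j)$ variables. They are almost surely distinct and nonzero, so the discrete choices determine $\mathcal P_{jk}$, and each ordinary block carries its own normal draw. Hence

$$
\boldsymbol\beta_{jk}\mid\{\mathcal P_{jk}=\mathfrak p\}\sim\mathrm N(\boldsymbol 0,\boldsymbol\Sigma_{\mathfrak p}),\qquad \boldsymbol\Sigma_{\mathfrak p}=v_j\sum_{l=1}^{d(\mathfrak p)}\boldsymbol 1_{A_l}\boldsymbol 1_{A_l}^t, \tag{3}
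$$

where $\boldsymbol 1_A$ is the indicator vector of $A$. The matrix $\boldsymbol\Sigma_{\mathfrak p}$ has rank $d(\mathfrak p)$ and trace at most $Nv_j$. Its range consists of the vectors that vanish on $A_0$ and are constant on each ordinary block.

Let $w_j(\mathfrak p)$ be the prior probability of $\mathcal P_{jk}=\mathfrak p$. The urn scheme shows that all these weights are positive when $\pi_j<1$. When $\pi_j=1$, the weight is positive exactly when $A_0$ is empty.

## 4 Convergence Results

The pairs $(\boldsymbol\beta_{jk},\boldsymbol b_{jk})$ are independent, so the posterior $\Pi(\cdot\mid D_r)$ is the product of the posteriors given by Bayes' formula for the individual coefficients. The first result contains Theorem 1 of Suarez and Ghosal (2016). Its proof, and that of the lemma which follows, are in Appendix A.

**Theorem 1.** *Let $s\ge0$, $\gamma_1>2s+1$ and $\boldsymbol f_0\in\mathcal H^s_N$. Then, as $r\to\infty$,*

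$$
\mathrm E_0\,\mathrm E\big[\|\boldsymbol f-\boldsymbol f_0\|^2_{\mathcal H^s_N}\,\big|\,D_r\big]\to0 .
$$

*In particular, $\Pi(\|\boldsymbol f-\boldsymbol f_0\|<\epsilon\mid D_r)\to1$ in probability for every $\epsilon>0$.*

Convergence of expectations, and convergence in probability to a constant, depend only on the law of $D_r$ for each $r$. In the proofs we may therefore take $\boldsymbol b_{jk}=\boldsymbol\beta_{jk,0}+\sigma_r\boldsymbol z_{jk}$ with *the same noise vectors for all $r$*, and compute ordinary limits with the noise held fixed.

Fix $(j,k)$ and drop these subscripts. Under the normal prior $\mathrm N(\boldsymbol 0,\boldsymbol\Sigma_{\mathfrak p})$, let $m_r(\mathfrak p)$ be the marginal density of the observation at $\boldsymbol b$, and let $R_r(\mathfrak p)$ be the posterior expectation of $|\boldsymbol\beta-\boldsymbol\beta_0|^2$. By (3),

$$
\Pi(\mathcal P=\mathfrak p\mid D_r)=\frac{w_j(\mathfrak p)m_r(\mathfrak p)}{\sum_{\mathfrak q\in\mathfrak P}w_j(\mathfrak q)m_r(\mathfrak q)}, \tag{4}
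$$

$$
\mathrm E\big[|\boldsymbol\beta-\boldsymbol\beta_0|^2\,\big|\,D_r\big]=\sum_{\mathfrak p\in\mathfrak P}\Pi(\mathcal P=\mathfrak p\mid D_r)\,R_r(\mathfrak p). \tag{5}
$$

Call $\mathfrak p$ *compatible* if $\boldsymbol\beta_0$ lies in the range of $\boldsymbol\Sigma_{\mathfrak p}$, that is, if $\mathfrak p$ imposes no false tie and no false zero.

**Lemma 1.** *Fix $\boldsymbol\beta_0,\boldsymbol z\in\mathbb R^N$, put $\boldsymbol b=\boldsymbol\beta_0+\sigma_r\boldsymbol z$, and let $r\to\infty$.*

1. *If $\mathfrak p$ is compatible, then $\sigma_r^{N-d(\mathfrak p)}m_r(\mathfrak p)$ has a finite positive limit, and $R_r(\mathfrak p)\to0$.*
2. *If $\mathfrak p$ is incompatible, then $m_r(\mathfrak p)\to0$.*
3. *For all $\mathfrak p$ and $r$, we have $R_r(\mathfrak p)\le|\boldsymbol\beta_0|^2+Nv_j(1+|\boldsymbol z|^2)$.*

We now turn to the clustering. Let $\mathfrak p_{jk,0}$ be the partition determined by $\boldsymbol\beta_{jk,0}$, and give $\prod_{j,k}\mathfrak P$ the product of the discrete topologies. Suarez and Ghosal (2016) work with every partition having positive prior probability. We need this only for the true partitions, for which it is plainly necessary. The next result contains their Lemma 1 and Theorem 2, and places no condition on $\gamma_1$ or on the smoothness of $\boldsymbol f_0$.

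**Theorem 2.** *Suppose that $w_j(\mathfrak p_{jk,0})>0$ for all $j,k$, as is the case when every $\pi_j<1$. Then, for every measurable neighborhood $U$ of $(\mathfrak p_{jk,0})_{j,k}$,*

$$
\Pi\big((\mathcal P_{jk})_{j,k}\in U\mid D_r\big)\to1\quad\text{in probability as }r\to\infty .
$$

*If partitions record only ties, with no distinguished zero block, then the conclusion holds without the assumption on the weights.*

*Proof.* Fix $(j,k)$ and the noise. Let $\mathfrak p^*$ be the true partition, except that when $\pi_j=1$ its zero block, if nonempty, is relabeled as an ordinary block. Then $\mathfrak p^*$ is compatible, has positive weight and has the true ties. It equals $\mathfrak p_{jk,0}$ whenever $w_j(\mathfrak p_{jk,0})>0$.

Let $\mathfrak p\ne\mathfrak p^*$ have positive weight. If $\mathfrak p$ is incompatible, then $m_r(\mathfrak p)/m_r(\mathfrak p^*)\to0$ by parts 1 and 2 of Lemma 1. If $\mathfrak p$ is compatible, then $\boldsymbol\beta_0$ is constant on its blocks, and its zero block is contained in that of $\mathfrak p^*$. Each ordinary block of $\mathfrak p^*$ is thus a union of ordinary blocks of $\mathfrak p$. As the partitions differ, $d(\mathfrak p)>d(\mathfrak p^*)$, and part 1 gives

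$$
m_r(\mathfrak p)/m_r(\mathfrak p^*)=O\big(\sigma_r^{\,d(\mathfrak p)-d(\mathfrak p^*)}\big)\to0 .
$$

By (4), $\Pi(\mathcal P_{jk}=\mathfrak p^*\mid D_r)\to1$. Every neighborhood contains one that restricts only finitely many $(j,k)$, so a union bound proves both assertions. □

## 5 Discussion

The original argument bounds the posterior second moment of each coefficient about zero. This gives tightness, and convergence must then come from general theory. Inequality (7) below bounds the second moment about the true value and keeps the shrinkage factor, so it supplies both a summable bound and convergence in every compatible model. No compactness is needed. This is why the conclusion holds in the Sobolev norm itself, and why $s=0$ is allowed: when $\gamma_1>1$, the posterior is consistent at every square-summable array of true coefficients.

The Bayes factors simplify because each marginal likelihood is evaluated separately, in its own eigenbasis and with the noise fixed. In a compatible model every exponent then has a finite limit. The cancellation between terms of order $r$, which Li and Ghosal (2018) had to establish, does not arise.

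The proofs apply unchanged to a model with finitely many resolution levels. As in the original theorems, $N$ is fixed and $\sigma$ is known, and the product topology concerns only finitely many partitions at a time.

## Appendix A: Proofs

*Proof of Lemma 1.* Take an orthonormal eigenbasis of $\boldsymbol\Sigma_{\mathfrak p}$, with eigenvalues $\lambda_1,\dots,\lambda_N\ge0$. Let $x_i$ and $\zeta_i$ be the coordinates of $\boldsymbol\beta_0$ and $\boldsymbol z$ in this basis. Exactly $N-d(\mathfrak p)$ eigenvalues vanish, and $\mathfrak p$ is compatible if and only if $x_i=0$ whenever $\lambda_i=0$. The model splits into $N$ independent scalar problems. The $i$th has prior $\mathrm N(0,\lambda_i)$, noise variance $\sigma_r^2$ and observed value $x_i+\sigma_r\zeta_i$.

The marginal law in the $i$th problem is $\mathrm N(0,\lambda_i+\sigma_r^2)$. If $\lambda_i>0$, its density at the observed value has a finite positive limit. Hence, with $\phi$ the standard normal density and some $C\in(0,\infty)$,

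$$
m_r(\mathfrak p)=\{C+o(1)\}\prod_{i:\,\lambda_i=0}\frac1{\sigma_r}\,\phi\Big(\zeta_i+\frac{x_i}{\sigma_r}\Big). \tag{6}
$$

A factor with $x_i=0$ equals $\phi(\zeta_i)/\sigma_r$, while a factor with $x_i\ne0$ tends to zero faster than any power of $\sigma_r$. This proves both statements about $m_r$.

Put $a_i=\sigma_r^2/(\lambda_i+\sigma_r^2)\in(0,1]$. The posterior in the $i$th problem is normal with mean $(1-a_i)(x_i+\sigma_r\zeta_i)$ and variance $a_i\lambda_i=(1-a_i)\sigma_r^2$, including in the degenerate case $\lambda_i=0$. By convexity of the square,

$$
R_r(\mathfrak p)=\sum_{i=1}^N\Big[\big\{(1-a_i)\sigma_r\zeta_i-a_ix_i\big\}^2+a_i\lambda_i\Big]\le\sum_{i=1}^Na_i\big\{x_i^2+\lambda_i(1+\zeta_i^2)\big\}. \tag{7}
$$

Part 3 follows from $a_i\le1$ and $\sum_i\lambda_i\le Nv_j$. If $\mathfrak p$ is compatible, each term on the right tends to zero, because either $\lambda_i>0$ and $a_i\to0$, or $\lambda_i=x_i=0$. □

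*Proof of Theorem 1.* Fix $(j,k)$ and the noise, and let $\rho_{jk,r}$ denote the posterior squared error (5). The partition into $N$ ordinary singletons is compatible and has positive weight. By part 1 of Lemma 1, the denominator of (4) is therefore bounded away from zero as $r\to\infty$.

Each term of (5) now tends to zero. For incompatible $\mathfrak p$, the posterior probability tends to zero by part 2, and $R_r(\mathfrak p)$ is bounded by part 3. For compatible $\mathfrak p$, we have $R_r(\mathfrak p)\to0$. Together with part 3, this gives

$$
\rho_{jk,r}\to0,\qquad 0\le\rho_{jk,r}\le H_{jk}:=|\boldsymbol\beta_{jk,0}|^2+Nv_j(1+|\boldsymbol z_{jk}|^2).
$$

The bound does not depend on $r$, and

$$
\mathrm E_0\sum_{j,k}2^{2js}H_{jk}=\|\boldsymbol f_0\|^2_{\mathcal H^s_N}+cN(N+1)\sum_{j=0}^\infty2^{(2s+1-\gamma_1)j}<\infty .
$$

Dominated convergence, for the product of the law of the noise and counting measure on the pairs $(j,k)$, yields

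$$
\mathrm E_0\,\mathrm E\big[\|\boldsymbol f-\boldsymbol f_0\|^2_{\mathcal H^s_N}\,\big|\,D_r\big]=\mathrm E_0\sum_{j,k}2^{2js}\rho_{jk,r}\to0 .
$$

By Markov's inequality, $\mathrm E_0\,\Pi(\|\boldsymbol f-\boldsymbol f_0\|\ge\epsilon\mid D_r)$ is at most $\epsilon^{-2}$ times this quantity, which proves the last assertion. □

## References

Abramovich, F., Sapatinas, T., and Silverman, B. W. (1998). "Wavelet thresholding via a Bayesian approach." *Journal of the Royal Statistical Society: Series B*, 60(4): 725–749.

Blackwell, D. and MacQueen, J. B. (1973). "Ferguson distributions via Pólya urn schemes." *The Annals of Statistics*, 1(2): 353–355.

Castillo, I. and Nickl, R. (2013). "Nonparametric Bernstein–von Mises theorems in Gaussian white noise." *The Annals of Statistics*, 41(4): 1999–2028.

Ghosal, S., Ghosh, J. K., and Ramamoorthi, R. V. (1999). "Posterior consistency of Dirichlet mixtures in density estimation." *The Annals of Statistics*, 27(1): 143–158.

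Li, X. and Ghosal, S. (2018). "Bayesian change point detection for functional data." arXiv:1808.01236.

Lian, H. (2011). "On posterior distribution of Bayesian wavelet thresholding." *Journal of Statistical Planning and Inference*, 141(1): 318–324.

Schwarz, G. (1978). "Estimating the dimension of a model." *The Annals of Statistics*, 6(2): 461–464.

Suarez, A. J. and Ghosal, S. (2016). "Bayesian clustering of functional data using local features." *Bayesian Analysis*, 11(1): 71–98.

Zhao, L. H. (2000). "Bayesian aspects of some nonparametric problems." *The Annals of Statistics*, 28(2): 532–552.
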